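# On diagonalizing commuting local Hamiltonians

Claude

*Autonomous unpublished manuscript*

## Abstract

The terms of a commuting local Hamiltonian can be diagonalized simultaneously, and several algorithms use this to reduce a quantum problem to one about a classical Hamiltonian. In this note, we ask whether the classical Hamiltonian can always be chosen local. It can for two-local terms and for Pauli terms. We prove that it cannot in general. There are commuting 3-local Hamiltonians on $n$ qudits of constant dimension such that every classical Hamiltonian with the same set of energy levels, on any number of bits, has locality $\Omega(n^{1/60})$. The bound is unconditional and applies to diagonalizing unitaries of any complexity. The proof stretches the Mermin–Peres magic square over a two-dimensional complex and hides the choice of context in the wiring of the terms.

## 1 Introduction

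A direct way to learn a commuting local Hamiltonian from its Gibbs state is to rotate the state into the computational basis, measure it, and pass the samples to an algorithm for Markov random fields such as [KM17]. Liu [Liu20] carries out this plan for Pauli terms. The obstacle he meets is that the rotation may turn local terms into non-local ones, and his theorem requires the tableau to have full rank or to be sparse. This raises a question that precedes any concern about efficiency: *Is every commuting local Hamiltonian a classical local Hamiltonian written in another basis?*

**Two-local terms: a positive example.** For two-local terms the answer is yes, for every interaction graph and every local dimension. The structure lemma of Bravyi and Vyalyi [BV05] splits each qudit into sectors, and each sector into factors assigned to the incident edges. Each term can then be diagonalized on its own factors, and it remains two-local. This consequence is credited to Arad, Prakash and Santha in [Liu20], and is worked out in [HJ24].

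**Classical duals: previous results.** Classical duals of many stabilizer models are given in [WON19]. Polynomial-depth circuits for such dualities are studied in [PSS+25], with a proof for the toric code and finite-size computations for other models. Hwang and Jiang [HJ24] reduce Gibbs sampling for classes of two-dimensional commuting qubit Hamiltonians to classical Gibbs sampling.

The familiar obstruction beyond two-local terms is topological order. It rules out a *shallow* diagonalizing circuit, but it does not rule out a local classical dual: the toric code is unitarily equivalent to two Ising chains. We know of no earlier super-constant lower bound on the locality of a classical dual of a commuting Hamiltonian with constant locality and local dimension.

The closest lower bounds concern sampling. Building on [BGK18], the works [WP23, GKMOW25] exhibit shallow quantum circuits whose output distributions have no local classical sampler. Those circuits act on a pure input state, whereas a spectrum is a property of the observables alone. The bound of [GKMOW25] is incomparable to ours. It holds in total variation distance for a geometrically local circuit, and its proof handles locality of order $\log^* n$.

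### 1.1 Main result: a commuting Hamiltonian with no local classical dual

A *commuting $k$-local Hamiltonian* (CLH) is a sum $H(a)=\sum_{i=1}^m a_ih_i$, where the $a_i$ are real and the $h_i$ are pairwise commuting Hermitian operators acting on at most $k$ qudits each. A *classical $d$-local Hamiltonian* is a function $E:\{0,1\}^M\to\mathbb R$ that is a sum of functions of at most $d$ bits. Equivalently, it is a real polynomial of degree at most $d$.

**Definition 1.1** (Classical locality). *The classical locality of $H$ is the least $d$ such that the set of eigenvalues of $H$ is the set of values of some classical $d$-local Hamiltonian.*

The classical model may use any number of bits, any number of terms and any interaction graph, and it need not reproduce multiplicities. Our lower bound holds despite this freedom.

**Theorem 1.2.** *There is a constant $q$, a power of two, with the following property. For every large $n$, there are an integer $d=\Omega(n^{1/60})$ and $m=O(n)$ commuting 3-local observables $h_1,\dots,h_m$ with eigenvalues $\pm1$, on $n$ qudits of dimension $q$, such that:*

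- *(a) For almost every $a\in\mathbb R^m$, the classical locality of $H(a)$ exceeds $d$. It suffices that the $a_i$ satisfy no non-trivial integer relation with coefficients of absolute value at most $2^d$.*
- *(b) Whatever the number of ancilla qubits, there are no unitary $U$ and real diagonal operators $E_i$, acting on at most $d$ qubits each, with $\|U(h_i\otimes I)U^\dagger-E_i\|\le 1/\sqrt{2m}$ for all $i$.*

Splitting the qudits gives the same statement for $O(1)$-local terms on qubits. By the two-local example, the number 3 is optimal.

Each $h_i$ is a Pauli operator whose position is selected by at most two control qubits. Without such controls, the tableau normal form gives the opposite answer.

**Proposition 1.3.** *For any commuting Pauli operators $h_1,\dots,h_m$, one can efficiently find a Clifford circuit $U$ such that each $Uh_iU^\dagger$ is diagonal and supported inside the support of $h_i$.*

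The circuit is the standard one for graph states [VDD04, AG04]; we only observe that it never enlarges a support. Thus, once the terms are known, the mapping step of [Liu20] needs neither of its two conditions. Theorem 1.2 shows that this step has no analogue for general CLHs.

**Paper organization.** Section 2 outlines the construction. Section 3 treats Pauli terms (Section 3.1), the stretched magic square (Section 3.2), the hidden context (Section 3.3), local classical models (Section 3.4), and the proof of Theorem 1.2 (Section 3.5). Section 4 discusses the scope of the result.

## 2 Main construction

### 2.1 Construction overview

Take six Majorana operators $\chi_\alpha,\chi'_\beta$ with $\alpha,\beta\in\mathbb F_3$, and place $O_{\alpha\beta}=\mathbf i\chi_\alpha\chi'_\beta$ in a $3\times3$ array. For each permutation $\pi$, the three observables $O_{\alpha,\pi(\alpha)}$ commute, and their product is $\mathrm{sgn}(\pi)$ times a fixed operator.

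No assignment of numbers $\pm1$ reproduces these six identities, because each cell lies in exactly one even and one odd permutation. This is the magic square of Mermin and Peres [Mer90, Per90].

A classical Hamiltonian can escape this contradiction by letting the value of a term depend on $\pi$. We must therefore build a commuting system that contains all six contexts, while preventing a local classical model from telling which one is in use. The classical model chooses its own variables, so it is not enough for $\pi$ to depend on many qubits. For instance, a string and its parity can be generated together with locality two.

### 2.2 Our main construction

(1) **Stretching the magic square.** We replace each observable by local checks along a long path, with compatible observables far apart. No rule that sees only the nearby part of the context can assign consistent values to the checks.

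(2) **Hiding the context.** We take $3^9$ copies of the system, and let control bits $c\in\{0,1\}^N$ rewire them along a sequence of walls. One resulting copy is in the context $Wc\in\mathbb F_3^9$, where $W$ is a fixed matrix. Each term reads at most two control bits.

(3) **Defeating every choice of variables.** We attach $N$ such gadgets, with random matrices $W$, to the same controls. For any local classical model, some gadget yields a rule of the kind excluded in step (1).

## 3 Proof techniques

### 3.1 Diagonalizing Pauli terms

*Proof of Proposition 1.3.* Represent Paulis, up to phase, by vectors $(x,z)\in\mathbb F_2^{2n}$. Extend the span of the $h_i$ to an $n$-dimensional commuting subspace. By [AG04, Lemma 6], Hadamard gates on a suitable set of qubits make the $X$-block of its tableau invertible. These gates preserve supports.

The subspace is now $\{(x,\Gamma x)\}$, and commutation makes $\Gamma$ symmetric. Apply $\mathrm S_i$ whenever $\Gamma_{ii}=1$, and $\mathrm{CZ}_{ij}$ whenever $i<j$ and $\Gamma_{ij}=1$. This maps $(x,z)$ to $(x,z+\Gamma x)$. After a final layer of Hadamard gates, $(x,\Gamma x)$ has become $(0,x)$, which is diagonal and supported inside the original support. □

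### 3.2 Stretching the magic square

**The complex.** Fix $N\ge1$ and let $L=24(2N+1)$. Let $T$ be a tripod with center $o$ and three legs of length $L$, indexed by $\mathbb F_3$. Write $\hat\alpha$ for the leaf of leg $\alpha$. The *depth* of a vertex is its distance from $o$.

Let $G$ be the Cartesian product of $T$ with itself. It is the union of nine square grids
$$Q_{\alpha\beta}=(\text{leg }\alpha)\times(\text{leg }\beta),$$
glued along six *axes* that meet at the origin $(o,o)$. We call $e=(\alpha,\beta)$ a *cell*, in row $\alpha$ and column $\beta$.

Put $s_\alpha=(\hat\alpha,o)$ and $s'_\beta=(o,\hat\beta)$. Let $P_{\alpha\beta}$ be the directed path from $s_\alpha$ to $s'_\beta$ along the two outer sides of $Q_{\alpha\beta}$. The *return path* of $\alpha$ runs from $s'_\alpha$ to $s_\alpha$ along two axes, through the origin.

**The operators.** We use the edge and vertex operators of Bravyi and Kitaev [BK02]. Place a qubit on each edge of $G$ and order the edges. For an edge $f$ and a vertex $z$, set
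$$A_f=X_f\prod_{f'<f,\ f'\cap f\ne\emptyset}Z_{f'},\qquad B_z=\prod_{f\ni z}Z_f .$$
The $B_z$ commute, and $\prod_zB_z=I$.

For an edge set $C$, let $A(C)=\prod_{f\in C}A_f$, defined up to phase, and let $\partial C$ be its boundary modulo 2. Write $\langle P,P'\rangle=1$ if two Paulis anticommute and $0$ otherwise. Identifying vertices with unit vectors over $\mathbb F_2$, we have
$$\langle A(C),A(C')\rangle=\partial C\cdot\partial C',\qquad \langle A(C),B_z\rangle=\partial C\cdot z. \tag{1}$$
Both identities are immediate for single edges and extend by linearity.

A *hop* is a directed path $\gamma$ of length 0, 1 or 2, with tail $\gamma^-$ and head $\gamma^+$. Its operator is $K_\gamma\propto A(\gamma)B_{\gamma^+}$. Our *checks* are the following operators, each with a fixed phase that makes it Hermitian.

- **Face checks:** $A(C)$ for the boundary $C$ of each unit square.
- **Static hops:** a hop of length 0 at the origin and at each interior vertex of each $Q_e$, together with the pieces of the three return paths. Each return path is cut into single edges, except that its two edges at the origin form one hop.
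- **On-hops of $e$:** the directed edges of $P_e$.
- **Off-hops of $e$:** a hop of length 0 at each interior vertex of $P_e$.

A *context* is a vector $x\in\mathbb F_3^9$ indexed by cells. Cell $e$ is *on* if $x_e=1$. The context determines which checks are *active*:

- Face checks and static hops are always active.
- The off-hops of $e$ are active when $e$ is not on.
- The on-hops of $e$ are active when $e$ is on, with two exceptions. The first hop of $P_e$ also requires that no other cell in the same row be on. The last hop also requires that no other cell in the same column be on.

**Lemma 3.1** (Commutation). *Face checks commute with all checks, and*
$$\langle K_\gamma,K_\eta\rangle=[\gamma^-=\eta^-]+[\gamma^+=\eta^+]\pmod 2 .$$
*In every context, the active checks commute.*

*Proof.* The first claim follows from (1), since the edge set of a face is a cycle. Using $\partial\gamma=\gamma^-+\gamma^+$, we obtain
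$$\langle K_\gamma,K_\eta\rangle=\partial\gamma\cdot\partial\eta+\partial\gamma\cdot\eta^++\gamma^+\cdot\partial\eta=\gamma^-\cdot\eta^-+\gamma^+\cdot\eta^+ .$$

An interior vertex of $P_e$ is the tail of one on-hop and one off-hop, which are never both active. The vertex $s_\alpha$ is the tail of three on-hops, at most one of which is active. Every other vertex is the tail of exactly one hop, and that hop is static. The same holds for heads, with $s'_\beta$ in place of $s_\alpha$. Hence active hops have distinct tails and distinct heads. □

For a permutation $\pi$ of $\mathbb F_3$, define the context $x^\pi$ by $x^\pi_{\alpha\beta}=[\beta=\pi(\alpha)]$. Let $R_\pi$ consist of all hops active in $x^\pi$ and all face checks of the three squares $Q_{\alpha,\pi(\alpha)}$.

**Lemma 3.2** (Six relations). *There are $\varepsilon_\pi\in\mathbb F_2$ such that $\prod_{g\in R_\pi}g=(-1)^{\varepsilon_\pi}I$ and $\sum_\pi\varepsilon_\pi=1$.*

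*Proof.* In the context $x^\pi$, each vertex is the head of exactly one active hop, so the $B$ factors cancel. The active hops traverse each edge of the six axes and of the three paths $P_{\alpha,\pi(\alpha)}$ once. These edges form the boundaries of the three chosen squares, so the $A$ factors cancel against the face checks. The product is therefore a scalar. It is $\pm1$ because its factors are commuting Hermitian Paulis.

Let $\mathrm{St}$, $F_e$, $\mathrm{On}_e$ and $\mathrm{Off}_e$ be the products of the static hops, the faces of $Q_e$, the on-hops of $e$ and the off-hops of $e$, respectively. Count common tails and common heads as in Lemma 3.1. The only anticommuting pairs among these products are $\mathrm{On}_e,\mathrm{On}_{e'}$ with $e\neq e'$ in a common row or column.

Relabel the cell $(\alpha,\beta)$ by $(\xi,\zeta)=(\beta-\alpha,\beta+\alpha)$. The even permutations are the sets of cells with constant $\xi$, and the odd ones are those with constant $\zeta$. Put $\Omega=\mathrm{St}^3\prod_eF_e\,\mathrm{Off}_e^2$. The products of the three even relations and of the three odd relations are, respectively,
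$$\Omega\prod_\xi\prod_\zeta\mathrm{On}_{(\xi,\zeta)}\qquad\text{and}\qquad \Omega\prod_\zeta\prod_\xi\mathrm{On}_{(\xi,\zeta)}.$$

The two orders differ on the nine pairs with $\xi<\xi'$ and $\zeta>\zeta'$. Each such pair shares a row or a column, because two cells differing in both $\alpha$ and $\beta$ agree in $\xi$ or in $\zeta$. So the two products differ by the factor $(-1)^9$. □

**What a check can see.** From now on, the distance between vertices of $G$ is the maximum of the distances in the two copies of $T$. Let $r_e(z)$ be the distance from $z$ to $P_e$. If $z\in Q_{\alpha\beta}$ has depths $(p_1,p_2)$, then for $\alpha'\ne\alpha$ and $\beta'\ne\beta$,
$$\begin{aligned}
r_{\alpha\beta}(z)&=\min(L-p_1,L-p_2), & r_{\alpha\beta'}(z)&=\max(L-p_1,p_2),\\
r_{\alpha'\beta}(z)&=\max(p_1,L-p_2), & r_{\alpha'\beta'}(z)&\ge L .
\end{aligned}\tag{2}$$

Give each check $g$ an *anchor* $z_g$: the tail if $g$ is a hop, and any corner if $g$ is a face. Define
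$$\mathrm{Vis}(g)=\{e: r_e(z_g)\le24N\}.$$

**Lemma 3.3** (No local rule). *Let $\mathbb K$ be a field of characteristic two. There are no functions $\sigma_g:\mathbb F_3^9\to\mathbb K$ such that each $\sigma_g$ depends only on the coordinates in $\mathrm{Vis}(g)$ and*
$$\sum_{g\in R_\pi}\sigma_g(x^\pi)=\varepsilon_\pi\quad\text{for all six permutations }\pi .$$

*Proof.* Fix $g$ and choose a square $Q_{\alpha\beta}$ containing $z_g$. If $g$ is a face, on-hop or off-hop belonging to a cell $e$, choose $Q_e$.

Recall that $24N<L/2$. By (2), $\mathrm{Vis}(g)$ lies in row $\alpha$ if $p_1\ge p_2$, and in column $\beta$ otherwise. Whether $g\in R_\pi$ depends only on $x^\pi_{\alpha\beta}$. Hence $[g\in R_\pi]\,\sigma_g(x^\pi)$ depends only on the restriction of $x^\pi$ to one row or column.

Each such restriction is shared by exactly two permutations, so $\sum_\pi[g\in R_\pi]\,\sigma_g(x^\pi)=0$. Summing over $g$ contradicts Lemma 3.2. □

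### 3.3 Hiding the context

Take $N$ control qubits, with basis states $c\in\{0,1\}^N$, and a matrix $W\in\mathbb F_3^{9\times N}$ whose rows are indexed by cells. For each vertex $z$, define a linear map $\varphi_z:\mathbb F_3^N\to\mathbb F_3^9$ by
$$\varphi_z(c)_e=\sum_{j\in[N]:\ r_e(z)\le 24j}W_{e,j}\,c_j .$$
This coordinate equals $(Wc)_e$ when $r_e(z)\le24$, and it vanishes when $r_e(z)>24N$. Anchor each edge $f$ at one of its endpoints $z_f$, and abbreviate $\varphi_f=\varphi_{z_f}$ and $\varphi_g=\varphi_{z_g}$.

The *gadget of $W$* has a data qubit $(f,y)$ for every edge $f$ and every $y\in\mathbb F_3^9$. For every check $g$ that is active in the context $y$, it has the term
$$h_{g,y}=\sum_c|c\rangle\langle c|\otimes g^{y,c}.$$
Here $g^{y,c}$ is the Pauli operator $g$, with its factor on each edge $f$ placed on the qubit $(f,\ y+\varphi_f(c)-\varphi_g(c))$.

**Lemma 3.4** (Hidden context). *The terms $h_{g,y}$ commute with each other and with $Z$ on each control qubit. Suppose a joint eigenvector has control value $c$ and eigenvalues $(-1)^{v_{g,y}}$. If $Wc=x^\pi$, then*
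$$\sum_{g\in R_\pi}v_{g,\varphi_g(c)}=\varepsilon_\pi\pmod 2. \tag{3}$$

*Proof.* All terms are block diagonal in $c$, so fix $c$. For $w\in\mathbb F_3^9$, let *sheet $w$* be the set of qubits $(f,w+\varphi_f(c))$. The sheets partition the data qubits, and $g^{y,c}$ is the operator $g$ acting on sheet $y-\varphi_g(c)$. Thus $g$ occurs on sheet $w$ exactly when it is active in the context $w+\varphi_g(c)$.

The activity of $g$ depends on the coordinate $e$ only if $g$ is a hop with an endpoint on $P_e$. In that case $r_e(z_g)\le1$, so $\varphi_g(c)_e=(Wc)_e$. The checks on sheet $w$ are therefore exactly those active in the single context $w+Wc$. They commute by Lemma 3.1. Applying Lemma 3.2 to sheet $0$ gives (3). □

To reach locality three, we use a corner–side–bulk partition, similar in spirit to the partition in [BPT10], aligned with the walls.

**Lemma 3.5** (Locality). *The data qubits of a gadget can be grouped into $O(N^2)$ sites of constant size so that each term acts on at most three sites, counting each control qubit as a site.*

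*Proof.* Call a vertex of $T$ a *mark* if its depth is divisible by 24. Let $\mu$ denote the distance to the nearest mark, and call the components of $T$ minus the marks *segments*. Partition the vertices $(z_1,z_2)$ of $G$ into regions of three kinds.

- *Corners:* vertices with $\mu(z_1),\mu(z_2)\le8$, grouped by the pair of nearest marks.
- *Sides:* vertices with $\mu(z_1)\le4$ and $\mu(z_2)\ge9$, grouped by the mark nearest to $z_1$ and the segment of $z_2$; and likewise with the coordinates exchanged.
- *Bulks:* the remaining vertices, which have $\mu(z_1),\mu(z_2)\ge5$, grouped by the pair of segments.

There are $O(N^2)$ regions, each of bounded size. Distinct regions of the same kind are at distance at least 5. Assign the qubit $(f,y)$ to the region containing $z_f$.

All edges in the support of $g$ are anchored in the ball of radius 2 about $z_g$. This ball is a product $T_1\times T_2$ of balls in $T$, each containing at most one mark. It has diameter at most 4, so it meets at most one region of each kind.

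Let $\kappa\in\{0,1,2\}$ count the factors that contain a mark. If $\kappa\ge1$, the ball meets no bulk. If $\kappa=2$, it lies inside a corner. So $h_{g,y}$ acts on at most $3-\kappa$ data sites.

Now suppose $g^{y,c}$ depends on $c_j$. Then for some cell $e$ and some edge $f$ in the support of $g$, the inequality $r_e\le24j$ holds at exactly one of $z_f$ and $z_g$. The ball is connected and $r_e$ changes by at most one along an edge, so the ball contains a vertex with $r_e=24j$. By (2), one coordinate of that vertex has depth $24j$ or $L-24j$. This coordinate is a mark, and it determines $j$ because $24j<L/2$. Hence the term reads at most $\kappa$ controls. □

### 3.4 Ruling out a local classical model

A *block system* is a tuple $\delta=(\delta_1,\dots,\delta_t)$ of non-zero vectors in $\{0,\pm1\}^N$ with disjoint supports. There are at most $(2t+1)^N$ block systems.

We first show that any local parametrization of the controls has a subcube on which it flips blocks independently. This is a version, assuming only a large image, of Viola's reduction to bit-block sources [Vio14, Vio20].

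**Lemma 3.6** (Independent blocks). *Let $c:\{0,1\}^M\to\{0,1\}^N$ take at least $2^{N-1}$ values, with each coordinate computed by a decision tree of depth at most $D$. Suppose $D\ge\log_2N+2$ and $N\ge4100\,tD^6$. Then there are an input $\lambda$, disjoint sets $S_1,\dots,S_t\subseteq[M]$ and a block system $\delta$ such that*
$$c(\lambda(b))=c(\lambda)+\sum_{j=1}^tb_j\delta_j\qquad\text{for all }b\in\{0,1\}^t,$$
*where $\lambda(b)$ is obtained from $\lambda$ by flipping each $S_j$ with $b_j=1$.*

*Proof.* Put $\Delta=16D^2$. A variable is *heavy* at an input if more than $\Delta$ trees query it on that input. At most $N/(16D)$ variables are heavy at any input. The *profile* of an input lists its heavy variables and their values.

The trees mention at most $N2^D$ variables, so the number of profiles is at most
$$(2N2^D+1)^{N/(16D)}\le2^{N/8}.$$
Some profile therefore accounts for at least $2^{7N/8-1}$ values of $c$. A Hamming ball of radius $N/4$ contains at most $2^{0.82N}$ points, which is fewer. Hence there are inputs $\lambda,\lambda'$ with the same profile whose images differ on a set $J$ of more than $N/4$ coordinates. A variable on which $\lambda$ and $\lambda'$ differ is heavy at neither.

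For $j\in J$, let $S_j$ consist of the variables that tree $j$ queries on $\lambda'$ and on which $\lambda,\lambda'$ differ. Let $\lambda^j$ be $\lambda$ with $S_j$ flipped. Tree $j$ follows the same path on $\lambda^j$ as on $\lambda'$, so $\delta_j:=c(\lambda^j)-c(\lambda)$ is non-zero. Each variable lies in at most $\Delta$ of the sets $S_j$.

Let $I_j$ be the set of trees that query a variable of $S_j$ on $\lambda$. Then $\delta_j$ is supported on $I_j$, and $j\in I_j$, and $|I_j|\le D\Delta$. Let $V_j$ be the set of variables queried by trees in $I_j$ on $\lambda$ or on $\lambda^j$. Then $S_j\subseteq V_j$ and $|V_j|\le2D^2\Delta$.

Draw an arc $j\to j'$ when $j'\ne j$ and $S_{j'}$ meets $V_j$. Every out-degree is at most $2D^2\Delta^2=512D^6$. By Turán's theorem, there is an independent set of size at least $|J|/(1024D^6+1)\ge t$. Keep $t$ of its elements and renumber them.

For the retained indices, the sets $S_j$ are disjoint and so are the sets $I_j$. On the input $\lambda(b)$, a tree in $I_j$ follows its path on $\lambda$ or on $\lambda^j$, according to $b_j$, because no other block meets those paths. A tree in no $I_j$ follows its path on $\lambda$. This proves the formula. □

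From now on, $d$ is a sufficiently large integer, and
$$N=d^{20},\qquad t=6d,\qquad D=2d^3 .$$
These values satisfy the numerical hypotheses of Lemma 3.6.

Say that $W$ is *good* for a block system $\delta$ if the following holds. For every check $g$ and all $u,w\in\mathbb F_3^9$ such that $u_e\ne0$ for some $e\notin\mathrm{Vis}(g)$, the linear form
$$\ell(c)=u\cdot Wc+w\cdot\varphi_g(c)\tag{4}$$
satisfies $\ell(\delta_j)=1$ for more than $d$ indices $j$.

**Lemma 3.7** (Good matrices). *With probability at least $1-2^{-N}$, a list of $N$ independent uniformly random matrices contains a good matrix for every block system.*

*Proof.* Fix $\delta,g,u,w$ and a cell $e\notin\mathrm{Vis}(g)$ with $u_e\ne0$. The map $\varphi_g$ does not involve row $e$ of $W$, so $\ell$ is a uniformly random linear form. The $\delta_j$ are linearly independent over $\mathbb F_3$, so the $6d$ values $\ell(\delta_j)$ are independent and uniform. By Hoeffding's inequality, the probability that at most $d$ of them equal 1 is at most $e^{-d/3}$.

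There are $O(N^2)$ triples $(g,u,w)$. Thus one matrix fails to be good for $\delta$ with probability $O(N^2e^{-d/3})\le1/(4t+2)$. All $N$ matrices fail with probability at most $(4t+2)^{-N}$. A union bound over the block systems finishes the proof. □

Fix such a list. Our observables $h_1,\dots,h_m$ are the operators $Z$ on the $N$ controls, together with the terms of the $N$ gadgets. The gadgets share the controls and have separate data qubits, so all these observables commute.

Let $\Sigma\subseteq\{0,1\}^m$ be their *joint spectrum*: the set of $v$ for which some joint eigenvector has eigenvalues $(-1)^{v_i}$. The coordinates of $v$ belonging to the controls form its *control part*.

**Lemma 3.8** (No local parametrization). *There is no map $v:\{0,1\}^M\to\Sigma$ whose coordinates have real degree at most $d$ and whose control part takes at least $2^{N-1}$ values.*

*Proof.* Suppose $v$ exists. A Boolean function of real degree at most $d$ has a decision tree of depth at most $2d^3$ [Mid04]. So Lemma 3.6 applies to the control part. Restrict to the inputs $\lambda(b)$, on which the controls are
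$$c=c^0+\sum_jb_j\delta_j .$$

Choose a gadget whose matrix $W$ is good for $\delta$, and write $v_{g,y}$ for the coordinates belonging to its terms. Set $v_{g,y}=0$ when there is no term $h_{g,y}$. Each input bit is a constant, $b_j$ or $1-b_j$, and the multilinear expansion of a Boolean function has integer coefficients. Hence each $v_{g,y}$ is a polynomial in $b$ of degree at most $d$ over $\mathbb F_2$.

As in Smolensky's method [Smo87], we express conditions modulo 3 in the field $\mathbb F_4=\mathbb F_2(\omega)$, where $\omega^2+\omega+1=0$. For $F:\{0,1\}^t\to\mathbb F_4$, define
$$\Lambda(F)=\sum_bF(b)\prod_{j=1}^t\omega^{2-b_j}.$$
Since $\omega^2+\omega=1$, we have $\Lambda(1)=1$. For every form $\ell$ as in (4) and every polynomial $p$ of degree at most $d$, we claim that
$$\Lambda\big(\omega^{\ell(c)}p\big)=0. \tag{5}$$
It suffices to treat a monomial $p$. Since $W$ is good, some $b_j$ absent from $p$ has $\ell(\delta_j)=1$. The sum factorizes over the coordinates, and its $j$-th factor is $\omega^2+\omega\cdot\omega=0$.

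For $\theta\in\mathbb F_3^9$, the identity $[\theta=0]=\sum_u\omega^{u\cdot\theta}$ holds in $\mathbb F_4$. The length-zero hop at the origin sees no cell, so (5) applies to $\ell(c)=u\cdot Wc$ for every $u\ne0$. Therefore
$$\Lambda\big([Wc=x]\big)=1\qquad\text{for all }x\in\mathbb F_3^9. \tag{6}$$

Now define $\sigma_g(x)=\Lambda\big([Wc=x]\,v_{g,\varphi_g(c)}\big)$. Writing $v_{g,\varphi_g(c)}=\sum_y[\varphi_g(c)=y]\,v_{g,y}$ and expanding both indicators gives
$$\sigma_g(x)=\sum_{u,w,y\in\mathbb F_3^9}\omega^{-u\cdot x-w\cdot y}\,\Lambda\big(\omega^{u\cdot Wc+w\cdot\varphi_g(c)}\,v_{g,y}\big).$$
By (5), only vectors $u$ supported on $\mathrm{Vis}(g)$ contribute. Thus $\sigma_g$ depends only on the coordinates in $\mathrm{Vis}(g)$.

Finally, $v$ takes values in $\Sigma$. By (3), for every $b$ and every $\pi$,
$$\sum_{g\in R_\pi}[Wc=x^\pi]\,v_{g,\varphi_g(c)}=\varepsilon_\pi\,[Wc=x^\pi]$$
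in $\mathbb F_2$. Applying $\Lambda$ and using (6), we get $\sum_{g\in R_\pi}\sigma_g(x^\pi)=\varepsilon_\pi$. This contradicts Lemma 3.3. □

### 3.5 From joint eigenvalues to energy levels

*Proof of Theorem 1.2.* By Lemma 3.5, our family is 3-local and has $O(N^3)=O(d^{60})$ sites and terms. Add idle qubits so that all sites have the same constant dimension $q$. Given $n$, take the largest $d$ for which the family fits on $n$ sites, and pad with idle sites. Then $d=\Omega(n^{1/60})$ and $m=O(n)$.

(a) Suppose a classical $d$-local Hamiltonian $E$ has the same set of values as the spectrum of $H(a)$. By the assumption on $a$, distinct points of $\Sigma$ have distinct energies. Hence
$$E(\lambda)=\sum_ia_i\big(1-2v_i(\lambda)\big)$$
for a unique map $v$ onto $\Sigma$. Its control part takes all $2^N$ values.

A function has degree at most $d$ exactly when its alternating sum over every $(d+1)$-dimensional subcube vanishes. Fix such a subcube, and let $n_i$ be the alternating sum of $v_i$. Then $n_i$ is an integer with $|n_i|\le2^d$, and $\sum_ia_in_i=0$. So every $n_i$ is zero. Each $v_i$ therefore has degree at most $d$, contradicting Lemma 3.8.

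(b) Suppose $U$ and the $E_i$ exist, on $M$ qubits in total. For a basis state $\lambda$, let $\psi_\lambda=U^\dagger|\lambda\rangle$ and $v_i(\lambda)=[E_i(\lambda)<0]$. Each $v_i$ depends on at most $d$ bits.

We have $\|(h_i\otimes I-E_i(\lambda))\psi_\lambda\|^2\le1/(2m)$. The eigenvalue $-(-1)^{v_i(\lambda)}$ is at distance at least 1 from $E_i(\lambda)$, so it has probability at most $1/(2m)$ in the state $\psi_\lambda$. By a union bound, measuring all the $h_i$ on $\psi_\lambda$ returns $v(\lambda)$ with probability at least $1/2$. In particular, $v(\lambda)\in\Sigma$.

The subspace with a given control value has dimension $2^{M-N}$, and the $\psi_\lambda$ form an orthonormal basis. Hence at most $2^{M-N+1}$ inputs share a control part, and at least $2^{N-1}$ control values occur. This again contradicts Lemma 3.8. □

## 4 Discussion

**Caveats for the lower bound.** The matrices $W$ are chosen at random, and we have not optimized the exponent or the local dimension. Part (a) concerns the exact and complete set of energy levels. Allowing extra levels above a cutoff changes the problem, since universal classical spin models then apply [DC16]. The theorem also does not say that our Hamiltonians are hard to learn. It excludes one route to learning them, namely a change of basis to a local classical Hamiltonian.

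**The role of signs.** Control qubits alone do not cause the obstruction.

**Proposition 4.1.** *Let $H$ be a $k$-local CLH on qubits. Suppose each term is either $Z$ on a control qubit, or is block diagonal in the controls and acts for each control value as a product of $X$'s or a product of $Z$'s with sign $+1$. Then the classical locality of $H$ is at most $2k$.*

*Proof.* Fix the controls. Every product of data terms that is a scalar equals $+I$. Their joint spectrum is therefore the column space of their tableau, which is the set of syndromes of Pauli operators. Take as classical variables the control bits and two bits per data qubit, specifying a Pauli operator. Each syndrome bit depends on at most $2k$ of these variables. □

The same argument would apply to our family if one consistent assignment of eigenvalues could be computed locally from the controls. The odd sign in Lemma 3.2 is what prevents this.

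**Bounded degree.** Each data site in our construction meets a bounded number of terms, but each control qubit is shared by polynomially many. This is permitted in [Liu20] and in both positive results above. Our proof relies on it, because a wall must be rewired consistently along its whole length.

**Open Problem 4.2.** *Does every CLH of bounded locality, degree and local dimension have bounded classical locality?*
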